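\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Cinf}{\mathcal{C}^{\infty}}
\newcommand{\T}{^{\top}}
\DeclareMathOperator{\adj}{adj}

\title{One Explicit Flow: A Short Proof that Non-Degenerate\\ Single Pole Functions Are Squared Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $V$ be a smooth, positive definite function with compact sublevel sets on an open subset of $\R^m$, and suppose that its only critical point is the origin and is non-degenerate. Then $V=\|\Psi\|^2$ for a diffeomorphism $\Psi$ onto $\R^m$. This is the representation theorem behind the PolarNet architecture of Zhong, Cheng, Ye and Zhou. The existing proofs start from the Morse lemma and then extend its local chart to the whole domain. We give a one-page proof that needs neither step. We write down a single differential equation that conserves $V(tz)/t^2$, and obtain $\Psi$, up to a linear map, by solving it from $t=1$ to $t=0$. Only calculus, linear algebra and the basic theory of ordinary differential equations are used. When the domain is $\R^m$, the construction involves no cutoff function, and so it preserves real analyticity and smooth dependence on parameters.
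\end{abstract}

\section{Introduction}

A Lyapunov function certifies stability by decreasing along every trajectory, so its gradient cannot vanish away from the equilibrium. A neural network trained to serve as such a certificate need not respect this constraint. Zhong, Cheng, Ye and Zhou \cite{polarnet} build the constraint into their PolarNet architecture by writing the candidate as $\|\Psi(x)\|^2$ with $\Psi$ invertible. Their main theorem says that every smooth, positive definite, proper function whose only critical point is a non-degenerate minimum at the origin has this form. Boumal, Criscitiello and Rebjock \cite[Theorem 3.3]{bcr} had proved the same fact on manifolds shortly before, and they regard it as probably folklore.

Both proofs, however, build $\Psi$ in pieces. The Morse lemma handles a neighbourhood of the origin, a rescaled gradient flow handles the rest, and further work is needed to make the two fit together smoothly. Much of the argument concerns the pieces and their junction.

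We show that $\Psi$ can be built in one piece, on any open domain and under the same hypotheses. We apply Moser's path method \cite{moser,palais} to the family $V(tz)/t^2$, which joins $V$ to its quadratic part. The vector field that the method requires is given by one quotient, valid at the origin and away from it alike. Its denominator is a sum of two squares. Non-degeneracy makes the first positive at the origin, and the absence of other critical points makes the second positive elsewhere. Properness then keeps the solutions from escaping. The theorem, the method and the family are all known (see Section~\ref{sec:related}). Our contribution is the resulting proof, which is given in full in Appendix~\ref{app:proof}.

\section{Preliminary}

\subsection{Problem formulation}

Throughout, $m\ge1$, the state space $\X\subset\R^m$ is open and contains $0$, and smooth means $\Cinf$. A diffeomorphism is a smooth bijection with a smooth inverse. We write $\|\cdot\|$ for the Euclidean norm and $\adj A$ for the adjugate of a square matrix $A$. Its entries are polynomials in those of $A$, and $(\adj A)A=(\det A)I$.

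\begin{definition}[Single pole function \cite{polarnet}]\label{def:pole}
A function $V:\X\to\R$ is a \emph{single pole function} if:

$i)$ $V$ is smooth;

$ii)$ $V(0)=0$, and $V(x)>0$ for $x\ne0$;

$iii)$ $\nabla V(x)\ne0$ for $x\ne0$;

$iv)$ $V$ is proper, that is, $\{x\in\X: V(x)\le c\}$ is compact for every $c$.

\noindent It is \emph{non-degenerate} if the Hessian $D^2V(0)$ is invertible.
\end{definition}

Given a non-degenerate single pole function $V$, the task is to find a diffeomorphism $\Psi:\X\to\R^m$ with $V=\|\Psi\|^2$. Beyond calculus and linear algebra, we use only the following textbook facts.

\begin{lemma}[Solutions of differential equations {\cite[Chapters II and V]{hartman}}]\label{lem:ode}
Let $\Omega\subset\R\times\R^m$ be open and let $F:\Omega\to\R^m$ be smooth. Through each $(t_0,z_0)\in\Omega$ there passes a unique maximal solution of $\dot z=F(t,z)$, defined on an open interval. Its value $z(t)$ is a smooth function of $(t,t_0,z_0)$ on an open set. As $t$ tends to either end of the interval, $(t,z(t))$ leaves every compact subset of $\Omega$.
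\end{lemma}

\subsection{Limitation of existing methods}\label{sec:existing}

The proof in \cite[Appendix A]{polarnet} uses the field $\nabla V/\|\nabla V\|^2$ to write $\X\setminus\{0\}$ as the product of a level set and an interval. It then identifies a small level set with a sphere by the Morse lemma. The resulting map need not be smooth at the origin. The field is therefore blended with the radial field of the Morse chart, the construction is repeated, and the new map is checked to agree with the chart near $0$. The proof in \cite{bcr} also starts from the Morse lemma. It extends the local change of coordinates by the Palais--Cerf theorem and finishes with a rescaled gradient flow.

One might instead try to run Palais's proof of the Morse lemma \cite{palais} on the whole domain. That proof follows the segment $(1-t)Q+tV$ from the quadratic part $Q$ of $V$ to $V$ itself. This cannot work in general, because functions on the segment may have extra critical points, as Section~\ref{sec:segment} shows. A different path is needed.

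\section{Method}

\subsection{Coordinate change design}

We magnify $V$ about the origin. For $t\ne0$ and $tz\in\X$, put
\[
W(t,z)=\frac{V(tz)}{t^2}.
\]
At $t=1$ this is $V$ on $\X$. As $t\to0$ the domain $\X/t$ fills $\R^m$, and $W$ tends to the quadratic part of $V$. Magnification creates no new critical points. If the solutions of an equation $\dot z=F(t,z)$ conserve $W$ and exist for $0\le t\le1$, then they carry $V$ to a quadratic form. This leads to Theorem~1 of \cite{polarnet}.

\begin{theorem}\label{thm:main}
Let $\X\subset\R^m$ be open with $0\in\X$, and let $V:\X\to\R$ be a non-degenerate single pole function. Then there is a $\Cinf$ diffeomorphism $\Psi$ from $\X$ onto $\R^m$ such that $\Psi(0)=0$ and $V(x)=\|\Psi(x)\|^2$ for all $x\in\X$.
\end{theorem}

\begin{proof}[Outline of the proof]
Taylor's formula shows that $W$ is smooth across $t=0$, and that $\partial_tW=\langle b,z\rangle$ and $g:=\nabla_zW=Az$ for a smooth vector $b$ and a smooth matrix $A$. The hypotheses say that $\det A$ and $g$ never vanish together. Hence
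\[
F=-\frac{(\det A)(\adj A)\T b+\langle b,z\rangle\,g}{(\det A)^2+\|g\|^2}
\]
is smooth, and one line of algebra shows that solutions of $\dot z=F$ conserve $W$. By properness they exist for $0\le t\le1$. The map $z(1)\mapsto z(0)$, followed by a linear map, is $\Psi$. Appendix~\ref{app:proof} contains the complete proof.
\end{proof}

\begin{remark}
The statement in \cite{polarnet} is written for maps on $\R^m$, while the proof there works on an open state space $\X$. Theorem~\ref{thm:main} covers both readings. No assumption is made on the shape of $\X$ or on the dimension.
\end{remark}

\subsection{Theoretical guarantee}

The hypotheses of Theorem~\ref{thm:main} cannot be weakened. The following converse is Theorem~2 of \cite{polarnet}, with the Hessian also recorded.

\begin{theorem}\label{thm:converse}
If $\Psi:\X\to\R^m$ is a diffeomorphism with $\Psi(0)=0$, then $V=\|\Psi\|^2$ is a non-degenerate single pole function.
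\end{theorem}

\begin{proof}
The function $V$ is smooth and non-negative. Both $V$ and $\nabla V=2(D\Psi)\T\Psi$ vanish exactly where $\Psi$ does, namely at $0$. Each non-empty sublevel set is the image of a closed ball under $\Psi^{-1}$, hence compact. Finally, $D^2V(0)=2D\Psi(0)\T D\Psi(0)$ is invertible.
\end{proof}

When $\X=\R^m$, our construction involves no choices, and $\Psi$ inherits the regularity of $V$.

\begin{theorem}\label{thm:extra}
Let $V$ be a non-degenerate single pole function on $\X=\R^m$, and let $\Psi$ be the map constructed in Appendix~\ref{app:proof}.

$i)$ If $V$ is real analytic, then so are $\Psi$ and $\Psi^{-1}$.

$ii)$ If $V_\theta$ is a family of such functions, with $\theta$ in an open subset of $\R^d$ and $V_\theta(x)$ smooth in $(\theta,x)$, then $\Psi_\theta(x)$ is smooth in $(\theta,x)$.
\end{theorem}

\begin{proof}
We use the notation of the appendix. The field $F$ is obtained from the integral $G$ in \eqref{eq:taylor} by differentiation, substitution of $tz$, and rational operations with a non-zero denominator.

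$i)$ Here $G$ is analytic, and therefore so is $F$. Solutions of an analytic equation depend analytically on their initial values \cite[Chapter 1]{cl}.

$ii)$ Here $G$ and $F$ are jointly smooth in $\theta$ and their other arguments. Adjoin the equation $\dot\theta=0$ and apply Lemma~\ref{lem:ode}. The factor $G(0)^{1/2}$ is smooth in $\theta$ because the square root is smooth on positive definite matrices.
\end{proof}

\section{Examples}

\subsection{Comparing the two paths}\label{sec:segment}

On $\R^2$, let
\[
V(x)=x_1^2+\bigl(x_2-8x_1^2+6x_1^3\bigr)^2 .
\]
By Theorem~\ref{thm:converse}, this is a non-degenerate single pole function. Its quadratic part is $Q(x)=\|x\|^2$. At the point $(1,1)$ we have $\nabla V=(-2,-2)$ and $\nabla Q=(2,2)$. Thus $(Q+V)/2$ has a second critical point, and no diffeomorphism carries it to $Q$. In contrast,
\[
W(t,z)=z_1^2+\bigl(z_2-8tz_1^2+6t^2z_1^3\bigr)^2
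\]
is a non-degenerate single pole function of $z$ for every $t$.

\subsection{A bounded state space}

Let $\X=(-1,1)$ and $V(x)=x^2/(1-x^2)$. Then
\[
W=\frac{z^2}{1-t^2z^2},\qquad A=\frac{2}{(1-t^2z^2)^2},\qquad b=\frac{2tz^3}{(1-t^2z^2)^2}.
\]
In one dimension $F$ reduces to $-b/A$, so the equation is $\dot z=-tz^3$. The solution with $z(0)=y$ is $z(t)=y/\sqrt{1+t^2y^2}$. Solving $z(1)=x$ for $y$ gives $\Psi(x)=x/\sqrt{1-x^2}$, which maps $(-1,1)$ onto $\R$ and satisfies $\Psi^2=V$.

\section{Limitations and future directions}

We treat open subsets of $\R^m$, which is the setting of \cite{polarnet}, whereas \cite{bcr} also covers manifolds. When $\X\ne\R^m$, we use one bump function to write $V$ as a quadratic form with variable coefficients, and we claim Theorem~\ref{thm:extra} only for $\X=\R^m$.

By Theorem~\ref{thm:converse}, non-degeneracy cannot be dropped, and this restricts the application to stability. A hyperbolic, globally asymptotically stable equilibrium of a $\mathcal C^1$ vector field on $\R^m$ has a non-degenerate Lyapunov function, but a non-hyperbolic one may have none \cite[Theorem 3.1 and Proposition 3.5]{jong1}.

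We prove nothing about approximating $\Psi$ by a neural network; for that question see \cite{jong2}. Since $F$ is explicit, it may be a useful starting point for quantitative bounds on such approximations.

\section{Related works}\label{sec:related}

The closest results are \cite[Theorem 1]{polarnet} and \cite[Theorem 3.3]{bcr}, whose proofs were described in Section~\ref{sec:existing}. Gr\"une, Sontag and Wirth \cite{gsw}, and later Kvalheim and Sontag \cite{ks}, allow a degenerate minimum. Their changes of coordinates need not be diffeomorphisms at that point, and their proofs rely on deep results in topology.

The ingredients of our proof come from earlier work. Integrating a time-dependent field along a path of objects is Moser's method \cite{moser}, and Palais \cite{palais} applied it to the local Morse lemma. The path $V(tz)/t^2$, written as in \eqref{eq:W} with time reversed, is used by Kvalheim \cite[Appendix A]{kvalheim} to determine the homotopy type of the space of non-degenerate Lyapunov functions. Combining two partial solutions of a linear equation over a sum of squares is a standard algebraic substitute for a partition of unity.

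The argument closest in spirit is Meinrenken's proof of the local Morse lemma \cite[Lemma 2.1 and Example 2.2]{meinrenken}, which builds on \cite{blm}. It factors the gradient through a matrix, as we do, and inverts that matrix near $0$ to obtain an Euler-like vector field. It then linearizes the field by a rescaling and a Moser argument. One could also reach Theorem~\ref{thm:main} along that route, by extending the field to $\X$, checking completeness, and invoking the global linearization theorem \cite[Theorem 3.2]{meinrenken}. Rescaling the function itself removes the auxiliary field, its extension and the linearization theorem.

\section{Conclusion}

We proved that every non-degenerate single pole function on an open subset of $\R^m$ is the squared norm of a diffeomorphism onto $\R^m$, by solving one explicit differential equation over a unit time interval. The local Morse lemma for minima is not an input, and no chart has to be extended or glued. On $\R^m$, the same formula gives analytic coordinates for analytic functions and smooth families of coordinates for smooth families of functions.

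\begin{thebibliography}{99}

\bibitem{bcr} N.~Boumal, C.~Criscitiello, and Q.~Rebjock. Smooth, globally Polyak--{\L}ojasiewicz functions are nonlinear least-squares. arXiv:2604.07972, 2026.

\bibitem{blm} H.~Bursztyn, H.~Lima, and E.~Meinrenken. Splitting theorems for Poisson and related structures. \emph{J. Reine Angew. Math.}, 754:281--312, 2019.

\bibitem{cl} E.~A. Coddington and N.~Levinson. \emph{Theory of Ordinary Differential Equations}. McGraw-Hill, 1955.

\bibitem{gsw} L.~Gr\"une, E.~D. Sontag, and F.~R. Wirth. Asymptotic stability equals exponential stability, and ISS equals finite energy gain---if you twist your eyes. \emph{Systems Control Lett.}, 38(2):127--134, 1999.

\bibitem{hartman} P.~Hartman. \emph{Ordinary Differential Equations}. SIAM, second edition, 2002.

\bibitem{jong2} W.~Jongeneel. Learning Morse Lyapunov functions through invertible neural networks. arXiv:2611.21030, 2026.

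\bibitem{jong1} W.~Jongeneel. On global Lyapunov functions being Morse. arXiv:2610.05626, 2026.

\bibitem{kvalheim} M.~D. Kvalheim. Differential topology of the spaces of asymptotically stable vector fields and Lyapunov functions. arXiv:2503.10828, 2025.

\bibitem{ks} M.~D. Kvalheim and E.~D. Sontag. Global linearization of asymptotically stable systems without hyperbolicity. \emph{Systems Control Lett.}, 203:106163, 2025.

\bibitem{meinrenken} E.~Meinrenken. Euler-like vector fields, normal forms, and isotropic embeddings. arXiv:2001.10518, 2020.

\bibitem{moser} J.~Moser. On the volume elements on a manifold. \emph{Trans. Amer. Math. Soc.}, 120:286--294, 1965.

\bibitem{palais} R.~S. Palais. The Morse lemma for Banach spaces. \emph{Bull. Amer. Math. Soc.}, 75:968--971, 1969.

\bibitem{polarnet} Y.~Zhong, J.~Cheng, H.~Ye, and Y.~Zhou. PolarNet: Single-minima neural network for modeling Lyapunov functions. arXiv:2605.09546, 2026.

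\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

We extend $W$ smoothly to $t=0$, write down an equation that conserves it, and solve that equation on $[0,1]$.

\subsection{The rescaled family}

The origin is a minimum of $V$, so $\nabla V(0)=0$ and the invertible matrix $D^2V(0)$ is positive definite. If $\X=\R^m$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
V(x)=x\T G(x)\,x,\qquad G(x)=\int_0^1(1-s)\,D^2V(sx)\,ds .
\end{equation}
For any other $\X$, this formula holds on an open ball in $\X$ centred at $0$. Take a smooth $\chi$ that has compact support in the ball and equals $1$ near $0$, and replace $G$ by $\chi G+(1-\chi)V(x)\|x\|^{-2}I$. In both cases $G$ is smooth and symmetric on $\X$, we have $V(x)=x\T G(x)x$ on $\X$, and $G(0)=\frac12D^2V(0)$.

On the open set $\Omega=\{(t,z)\in\R\times\R^m: tz\in\X\}$, define the smooth function
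\begin{equation}\label{eq:W}
W(t,z)=z\T G(tz)\,z,\qquad\text{so that}\qquad t^2\,W(t,z)=V(tz).
\end{equation}

\subsection{An equation that conserves $W$}

By the product rule,
\[
\partial_tW=\langle b,z\rangle,\qquad g:=\nabla_zW=Az,
\]
where $b_i=z\T(\partial_iG)(tz)\,z$, and the $i$th row of $A$ is the $i$th row of $2G(tz)$ plus $(tz)\T(\partial_iG)(tz)$. If $tz=0$, then $A=D^2V(0)$ and so $\det A\ne0$. If $tz\ne0$, then $g=\nabla V(tz)/t\ne0$. Therefore
\begin{equation}\label{eq:F}
F(t,z)=-\frac{(\det A)(\adj A)\T b+\langle b,z\rangle\,g}{(\det A)^2+\|g\|^2}
\end{equation}
is smooth on $\Omega$. Since $(\adj A)g=(\det A)z$, we have
\[
\langle g,F\rangle=-\frac{(\det A)^2\langle b,z\rangle+\langle b,z\rangle\|g\|^2}{(\det A)^2+\|g\|^2}=-\partial_tW .
\]
Hence $W(t,z(t))$ is constant along every solution of $\dot z=F(t,z)$.

\subsection{Existence on the unit interval}

Consider a maximal solution through a point $(t_0,z_0)\in\Omega$ with $t_0\in[0,1]$. Let $c\ge0$ be its value of $W$, and let $K$ be the compact set $\{x\in\X:V(x)\le c\}$. There is $\mu>0$ such that $G(0)\succeq\mu I$ and $V(x)\ge\mu\|x\|^2$ on $K$. Indeed, $G$ is uniformly positive definite on a small open ball about $0$, and $V(x)/\|x\|^2$ is continuous and positive on the compact part of $K$ outside that ball.

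Let $t\in[0,1]$ be a time at which the solution is defined, and write $z=z(t)$. By \eqref{eq:W}, $V(tz)=t^2c\le c$, so $tz\in K$. Moreover $\mu\|z\|^2\le c$. For $t>0$ this follows from $\mu\|tz\|^2\le V(tz)=t^2c$, and for $t=0$ from $c=z\T G(0)z$. So for these times the solution stays in
\[
\{(t,z): 0\le t\le1,\ tz\in K,\ \mu\|z\|^2\le c\},
\]
which is a compact subset of $\Omega$. By Lemma~\ref{lem:ode}, it is defined on all of $[0,1]$.

\subsection{Construction of $\Psi$}

The slice of $\Omega$ at $t=1$ is $\X$, and the slice at $t=0$ is $\R^m$. By Lemma~\ref{lem:ode}, the maps $z(1)\mapsto z(0)$ and $z(0)\mapsto z(1)$ are smooth and inverse to each other. So the first is a diffeomorphism $\Phi:\X\to\R^m$. Put $\Psi=G(0)^{1/2}\,\Phi$, which is again a diffeomorphism onto $\R^m$. Conservation of $W$ gives
\[
V(x)=W(1,x)=W(0,\Phi(x))=\Phi(x)\T G(0)\,\Phi(x)=\|\Psi(x)\|^2\qquad\text{for all }x\in\X .
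\]
Taking $x=0$ gives $\Psi(0)=0$. \qed

\end{document}
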